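# The Only Lipschitz Readouts for Geometric Scattering Are Functions of Mean and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-windowed geometric scattering transform summarizes each hidden signal of a graph wavelet network by a single number. Perlmutter, Tong, Gao, Wolf, and Hirn proved that if this number is a particular weighted mean, then the infinitely deep transform is Lipschitz, with a constant independent of the wavelets. We determine how far their theorem extends. Among readouts which are homogeneous of degree one and depend only on the distribution of the hidden signal, such a bound holds exactly for the functions of the mean and variance. For these, we estimate the best constant from both sides. For every other readout, we construct a finite graph and wavelets for which the modulus of continuity has exact order $\varepsilon\sqrt{\log(1/\varepsilon)}$. For smooth readouts, the classification is already forced by the tight lazy random walk wavelets on regular graphs. The same dichotomy governs the stability of the tight-frame transform to graph perturbations.

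## 1. Introduction

Mallat's scattering transform [10] alternates fixed wavelet filters with a pointwise modulus. It is a useful model of a deep network because its guarantees can be proved for infinitely many layers at once. In particular, it does not amplify noise, however deep it is.

Versions of this transform on graphs [5, 6, 13, 14] play the same role for graph neural networks. In order to compare different graphs, one applies a *readout* which reduces each hidden signal to a number. Implementations commonly use several statistical moments [6, 13], but the theory at infinite depth covers much less. Theorem 3.2 of Perlmutter et al. [13] treats the inner product with the leading eigenvector, and its Lipschitz constant depends on neither the spectral function nor the number of scales. Remark 3.3 there notes that the proof does not extend even to other linear readouts.

In this paper, we find all homogeneous statistics for which a bound of this kind holds. The obstruction can be described briefly. Hidden signals are nonnegative, so they overlap with the leading eigenvector and lose energy in every layer. The difference of two hidden signals has no fixed sign. It can therefore be *trapped*, passing through many layers without loss, and a readout which detects it will count it once in each of them. A trapped perturbation is orthogonal to the constants and to the hidden signal, so to first order it changes neither the mean nor the variance. We show that every other statistic can be made to detect one.

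### 1.1. Preliminaries

Let $G$ be a connected, undirected, weighted graph with adjacency matrix $A$, degree vector $d$, and $D=\operatorname{diag}(d)$. We allow loops, although Remark 5.3 shows that they are not needed. We write
$$P=D^{-1}A,\qquad \pi=d/\|d\|_1,\qquad \pi_{\min}=\min_i\pi(i),\qquad v_0=\pi^{1/2}.$$
We call $g:[0,2]\to[0,1]$ *admissible* if it is continuous and nonincreasing, $g(0)=1$, $g(2)=0$, and $g(t)<1$ for $t>0$. The lazy random walk corresponds to $g_\star(t)=1-t/2$. Following [13], we set
$$T=g(I-D^{-1/2}AD^{-1/2}),\qquad K=M^{-1}TM,\qquad u_0=M^{-1}v_0,\qquad \|x\|_M=\|Mx\|_2 .$$
We take $M$ to be diagonal with positive entries, which covers all of the examples $M=D^\alpha$ in [13]. (For general $M$, the modulus may increase the norm. If $M=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, it triples the norm of $(1,-1)$.)

The entrywise division $x\mapsto x/u_0$ is an isometry from $\|\cdot\|_M$ to $L^2(\pi)$. It commutes with the modulus, sends $u_0$ to the constant $\mathbf 1$, and turns $K$ into $g(I-P)$. Except in Theorem 5.1, we work in these coordinates. Thus $K=g(I-P)$, the symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ refer to $\pi$, and $\Pi x=(\mathbb Ex)\mathbf 1$. The unweighted $\ell^2$ norm is $\|\cdot\|_2$, and products of signals are taken entrywise.

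For $J\ge0$, define nonnegative functions on $[0,1]$ by
$$q_0(t)^2=1-t,\qquad q_j(t)^2=t^{2^{j-1}}-t^{2^j}\quad(1\le j\le J),\qquad q_{J+1}(t)^2=t^{2^J}.$$
The tight frame $\mathcal W_J^{(1)}$ consists of the wavelets $\Psi_j=q_j(K)$, $0\le j\le J$, and the low-pass filter $\Phi=q_{J+1}(K)$. The polynomial frame $\mathcal W_J^{(2)}$ consists of the squares of these matrices. In both cases the wavelets are self-adjoint, $\Psi_j\mathbf 1=0$, and $\sum_j\Psi_j^2\le I$. For a path $p=(j_1,\dots,j_m)$ of length $|p|=m$, we let
$$U[p]=U[j_m]\cdots U[j_1],\qquad U[j]x=|\Psi_jx|.$$

### 1.2. Previous work on non-windowed scattering transforms

Gama, Ribeiro, and Bruna [5] pool by a weighted mean and prove stability bounds for finitely many layers. Gao, Wolf, and Hirn [6] introduced higher moments as graph features. The infinite-depth Lipschitz bound for the mean was proved in [13] and extended to measure spaces by Chew et al. [1]. For other linear readouts, [13, Remark 3.3] gives a constant proportional to $\|\Phi^{-1}\|$, which grows doubly exponentially in $J$.

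Chua, Hirn, and Little [2] and Chua and Yang [3] study $L^r$ norms of the hidden signals, with $r\le2$, on Euclidean spaces and manifolds. Their estimates concern a fixed number of layers. Koke and Kutyniok [9] take $\ell^r$ norms on graphs, but only after an output filter has been applied, so that continuity is inherited from the windowed transform. We are not aware of an earlier depth-uniform Lipschitz bound for a nonlinear readout of the hidden signals on a graph, or of a lower bound excluding one.

We use several known ideas. Lemma A.1 collects telescoping and energy decay arguments from [10, 13, 14]; see also [7]. Inequality (B.1) is a version, for trees, of Efron and Johnstone's formula for Fisher information in terms of hazard rates [4], and (B.2) is a form of Hardy's inequality [8]. The iteration $x\mapsto|x-\mathbb Ex|$ is the simplest case of the expected scattering of Mallat and Waldspurger [11]. Formula (C.2) is the BFGS update [12].

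### 1.3. Organization, contributions, and summary of main results

We state and discuss our results in Sections 2–5 and list open questions in Section 6. The proofs are in the appendices.

- **Section 2:** We define readouts. Proposition 2.2 shows that each has modulus of continuity $O(\varepsilon\sqrt{\log(1/\varepsilon)})$.
- **Section 3:** Theorem 3.1 shows that functions of the mean and variance give Lipschitz transforms, and it bounds the best constant from both sides. Corollary 3.2 identifies the readouts whose constant is independent of the graph.
- **Section 4:** Theorem 4.1, our main result, shows that the modulus in Proposition 2.2 is attained for every other readout. Theorem 4.3 obtains the classification for smooth readouts using only $g_\star$. Theorems 4.4 and 4.5 give small unweighted examples, and the latter settles the question left open in [13, Remark 3.3].
- **Section 5:** Theorems 5.1 and 5.2 extend the classification to perturbations of the graph.

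## 2. The Scattering Transform with a General Readout

### 2.1. Definitions

All of our probability spaces are finite, and all of their points have positive mass.

**Definition 2.1.** A *readout* assigns a real number $\rho(x)$ to every nonnegative function $x$ on a probability space, in such a way that

1. $\rho(x)$ depends only on the distribution of $x$;
2. $\rho(cx)=c\rho(x)$ for $c\ge0$;
3. $\rho$ is Lipschitz on each fixed probability space.

Examples include the norms $\|x\|_{L^r}$ and $\|x-\mathbb Ex\|_{L^r}$ for $1\le r\le\infty$, the minimum, and the quantiles. Condition 2 means that an $r$-th moment enters through its $r$-th root. Without the root, scaling alone would prevent a global Lipschitz bound. On a regular graph $\pi$ is uniform, so these are the usual statistics over the vertices.

We define the associated transform by
$$\overline S_\rho x=\{\rho(U[p]x):|p|\ge1\}.$$
When $\rho$ is the mean, this is the transform $\overline S_{u_0}$ of [13] without its zeroth-order coefficient.

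For $0<\delta\le1/4$, let $\mathcal L_\rho(\delta)$ be the supremum of the Lipschitz constants of $\overline S_\rho:L^2(\pi)\to\ell^2$ over all graphs with $\pi_{\min}\ge\delta$, all admissible $g$, all $J$, and both frames. Let $\mathcal L^\star_\rho(\delta)$ be the same supremum restricted to $g_\star$ and $\mathcal W_J^{(1)}$. Theorem 3.2 of [13] shows that these numbers are finite for the mean.

### 2.2. Continuity Properties

Energy decay alone brings every readout within a logarithm of Lipschitz continuity. The proof is in Appendix A.

**Proposition 2.2 (A General Modulus of Continuity).** *Let $C$ be the Lipschitz constant of $\rho$ on $L^2(\pi)$. Then the first $L$ layers of $\overline S_\rho$ form a $C\sqrt L$-Lipschitz map. If $\|x\|,\|y\|\le1$ and $\varepsilon=\|x-y\|>0$, then*
$$\|\overline S_\rho x-\overline S_\rho y\|_2^2\le\frac{2C^2}{\pi_{\min}}\,\varepsilon^2\log\frac{2e}{\varepsilon}.$$

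## 3. Mean–Variance Readouts

We call $\rho$ a *mean–variance readout* if $\rho(x)$ is determined by the mean and variance of $x$. By homogeneity, there is then a function $\varphi$ on $[0,\pi/2)$ such that
$$\rho(x)=\|x\|\,\varphi(\theta),\qquad\text{where }\cos\theta=\mathbb Ex/\|x\|.$$
The mean, the standard deviation, and the $L^2$ norm correspond to $\varphi=\cos$, $\varphi=\sin$, and $\varphi=1$. Let $I_\delta=[0,\arccos\sqrt\delta]$, and set
$$\Lambda_0(\delta)=\sup_{\theta\in I_\delta}\frac{|\varphi(\theta)|}{\cos\theta},\qquad \Lambda_1(\delta)=\operatorname{Lip}(\varphi|_{I_\delta}).$$

**Theorem 3.1 (Lipschitz Continuity).** *For every mean–variance readout and every $0<\delta\le1/4$,*
$$\max\{\Lambda_0(4\delta),\Lambda_1(2\delta)\}\le\mathcal L^\star_\rho(\delta)\le\mathcal L_\rho(\delta)\le2\Lambda_0(\delta)+\Lambda_1(\delta)<\infty .$$

The proof, given in Appendix B, does not require differences of hidden signals to decay. Instead, it recovers the norm of each hidden signal from the energy lost at its descendants.

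For the mean, Lemma A.1 gives the constant $1$. For the $L^2$ norm, Theorem 3.1 gives
$$\tfrac12\delta^{-1/2}\le\mathcal L_\rho(\delta)\le2\delta^{-1/2}.$$
Thus, second moments cost a factor of order $(\|d\|_1/d_{\min})^{1/2}$ in the worst case. Letting $\delta\to0$ in Theorem 3.1 yields the following corollary.

**Corollary 3.2 (Bounds Independent of the Graph).** *A mean–variance readout satisfies $\sup_\delta\mathcal L_\rho(\delta)<\infty$ if and only if $\varphi$ is Lipschitz on $[0,\pi/2)$ and tends to zero at $\pi/2$.*

## 4. Lower Bounds for All Other Readouts

### 4.1. General Spectral Functions

The next theorem uses no regularity beyond Definition 2.1.

**Theorem 4.1 (Failure of Lipschitz Continuity).** *Let $\rho$ be a readout which is not a mean–variance readout, and fix either of the two frames. Then there are a connected graph, an admissible $g$, signals $x$ and $h$, and $c>0$ such that*
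$$\|\overline S_\rho(x+\varepsilon h)-\overline S_\rho x\|_2\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$$
*for all $J\ge0$ and all sufficiently small $\varepsilon>0$.*

Together with Theorem 3.1, this shows that **$\mathcal L_\rho(\delta)$ is finite for all $\delta$ if and only if $\rho$ is a mean–variance readout.** By Proposition 2.2, the rate in Theorem 4.1 is optimal.

The proof is in Appendix C. We first find a direction $h\perp\mathbf 1,x$ in which $\rho$ has a nonzero derivative. We then split each point into two vertices and build a graph on which two layers shrink $x$ and return $h$ unchanged.

**Remark 4.2.** The function $g$ in this construction vanishes on $[1,2]$. The classification remains true if one admits only strictly decreasing functions. Indeed, as $\eta\downarrow0$, each coefficient for $(1-\eta)g+\eta g_\star$ converges to the corresponding coefficient for $g$. The Lipschitz constants on this fixed graph must therefore tend to infinity.

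### 4.2. Lazy Random Walk Wavelets

For smooth readouts, the freedom to choose $g$ is not needed. We write $\partial_h\rho(x)$ for a directional derivative. We call $\rho$ *smooth* if, for each finitely supported distribution $\nu$ on $(0,\infty)$ other than a point mass, there is a function $\phi_\nu$ on $(0,\infty)$ with the following two properties.

- If $x$ has distribution $\nu$, then $\partial_h\rho(x)=\mathbb E[\phi_\nu(x)h]$ for all $h$.
- If $u_k\to u>0$, and $\nu_k\to\nu$ weakly with supports in a fixed compact subset of $(0,\infty)$, then $\phi_{\nu_k}(u_k)\to\phi_\nu(u)$.

For instance, any readout which is a $C^1$ function of finitely many moments is smooth.

**Theorem 4.3 (Classification for $g_\star$).** *Let $\rho$ be a smooth readout which is not a mean–variance readout, and use $g_\star$ and $\mathcal W_J^{(1)}$. Then there is an $n$ such that the Lipschitz constants of $\overline S_\rho$ are unbounded as $J$ varies and $G$ ranges over connected, regular, weighted graphs with $n$ vertices.*

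The proof is in Appendix D. For the most common statistics, a single unweighted graph suffices, and we can find the dependence on both the depth and the number of scales.

**Theorem 4.4 (The Complete Graph on 24 Vertices).** *Let $\rho$ be a quantile, the minimum, or one of $\|x\|_{L^r}$ and $\|x-\mathbb Ex\|_{L^r}$ with $r\in(1,\infty]\setminus\{2\}$. On the complete graph with $24$ vertices, with $g_\star$ and $\mathcal W_J^{(1)}$, the Lipschitz constant of the first $L$ layers of $\overline S_\rho$ is*
$$\min\big\{L,\,(23/11)^{2^J}\big\}^{1/2}$$
*up to positive factors depending only on $\rho$. Here $1\le L\le\infty$.*

Thus, when $J=4$, the elementary bound $\sqrt L$ has the correct order for more than $10^5$ layers. We note that this is an effect of depth, and it says little against the two-layer networks used in the experiments of [13].

Finally, we return to the linear coefficients $\overline S_\mu[p]x=\langle\mu,U[p]x\rangle_M$ of [13]. Besides $\mu=u_0$, that paper singles out $\mu=(M^TM)^{-1}\mathbf 1$, for which the coefficients are the unweighted norms $\|U[p]x\|_1$.

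**Theorem 4.5 (Linear Readouts).** *Use $g_\star$ and $\mathcal W_J^{(1)}$.*

1. *On a complete graph with $n\ge3$ vertices, if $\mu$ is not a multiple of $u_0$, then $\operatorname{Lip}(\overline S_\mu)\ge c\|\Phi^{-1}\|$, where $c>0$ is independent of $J$.*
2. *There is a simple graph on seven vertices such that, for $M=D^\alpha$ with $\alpha\ne-1/2$, the coefficients $\|U[p]x\|_1$ have Lipschitz constant at least $c_\alpha(4/3)^{2^{J-1}}$, where $c_\alpha>0$.*

In particular, the factor $\|\Phi^{-1}\|$ in [13, Remark 3.3] cannot be improved. The exception $\alpha=-1/2$ is necessary, because the $\ell^1$ norm is then a multiple of the mean. Theorems 4.4 and 4.5 are proved in Appendix E.

## 5. Stability to Graph Perturbations

Let $G$ and $\widetilde G$ have the same vertices, and mark objects associated to $\widetilde G$ with a tilde. The stability bound for the non-windowed transform in [13, Theorem 4.11] concerns one layer at a time, and it cannot be summed over all layers. For mean–variance readouts, we obtain a bound for the entire network. We state it in the original coordinates.

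**Theorem 5.1 (Stability for Mean–Variance Readouts).** *Let $\rho$ be a mean–variance readout, and suppose $\pi_{\min},\widetilde\pi_{\min}\ge\delta$. Let $\mathcal W$ and $\widetilde{\mathcal W}$ be the frames $\mathcal W_J^{(1)}$ built from $T$ and $\widetilde T$, and let*
$$\varepsilon=\|\mathcal W-\widetilde{\mathcal W}\|_2+3\|v_0-\widetilde v_0\|_2 .$$
*Then the tight-frame transforms built from $K$ and $\widetilde K$ satisfy*
$$\big\|\overline S_\rho x-\widetilde{\overline S}_\rho\widetilde x\big\|_2\le\big(2\Lambda_0(\delta)+\Lambda_1(\delta)\big)\Big(\|Mx-\widetilde M\widetilde x\|_2+\frac{3\varepsilon}{\delta}\|x\|_M\Big).$$

No other readout admits a linear bound, even if the signal and the degrees are held fixed.

**Theorem 5.2 (Instability for Other Readouts).** *In the setting of Theorem 4.1, there are also connected graphs $\widetilde G_\varepsilon$, with the same degrees as $G$, such that as $\varepsilon\downarrow0$,*
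$$\|A-\widetilde A\|_2+\|T-\widetilde T\|_2+\|\mathcal W-\widetilde{\mathcal W}\|=O(\varepsilon)\quad\text{and}\quad\big\|\overline S_\rho x-\widetilde{\overline S}_\rho x\big\|_2\ge c'\varepsilon\sqrt{\log(1/\varepsilon)}$$
*for some $c'>0$.*

Both theorems are proved in Appendix F.

**Remark 5.3.** Our weighted examples have loops. To remove them, replace $A$ by $\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$ and copy each signal onto both halves. The new graph is connected, the coefficients are unchanged, and $\pi_{\min}$ is halved. In Theorem 5.2, both diffusion matrices vanish on antisymmetric signals, so the estimates there also persist.

## 6. Future Work

We have classified the homogeneous readouts to which the Lipschitz theorem of [13] extends. We do not know whether smoothness can be dropped from Theorem 4.3, or whether that theorem holds for $\mathcal W_J^{(2)}$. Its proof uses the fact that the tight wavelets lose almost no energy at the eigenvalue $1/2$ when $J$ is large. It would also be useful to characterize the graphs which can trap a perturbation, and to learn whether trapping occurs for scattering on manifolds.

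## Appendix A. Two Lemmas and the Proof of Proposition 2.2

Since the wavelets are self-adjoint, annihilate $\mathbf 1$, and satisfy $\sum_j\Psi_j^2\le I$, we may define $B=(I-\Pi-\sum_j\Psi_j^2)^{1/2}$. For every signal $y$,
$$\|y\|^2=(\mathbb Ey)^2+\|By\|^2+\sum_{j=0}^J\|\Psi_jy\|^2.\tag{A.1}$$
Given $x$, put
$$x_p=U[p]x,\qquad a_p=\mathbb Ex_p,\qquad b_p=\|Bx_p\|,\qquad E_m=\sum_{|p|=m}\|x_p\|^2,$$
and let $\mathcal Ex=(a_p,b_p)_{|p|\ge1}$. We write $p'\succeq p$ if $p'$ equals or extends $p$, and $pj$ for the path $p$ followed by $j$.

**Lemma A.1.** *For $|p|\ge1$ and $m\ge1$,*
$$a_p\ge\sqrt{\pi_{\min}}\,\|x_p\|,\qquad E_m\le(1-\pi_{\min})^{m-1}\|x\|^2,\qquad\|x_p\|^2=\sum_{p'\succeq p}(a_{p'}^2+b_{p'}^2).$$
*Moreover, $\mathcal E$ and each of the maps $x\mapsto(x_p)_{|p|=m}$ are nonexpansive.*

*Proof.* Since $x_p\ge0$, we have $a_p^2\ge\sum_i\pi(i)^2x_p(i)^2\ge\pi_{\min}\|x_p\|^2$. By (A.1),
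$$\|x_p\|^2=a_p^2+b_p^2+\sum_j\|x_{pj}\|^2 .$$
Summing over a layer proves the second claim. Iterating the identity proves the third, because $E_m\to0$. For the last statement, apply (A.1) to $U[p]x-U[p]y$, use the fact that the modulus and the norm are nonexpansive, and telescope. $\square$

*The proof of Proposition 2.2.* By Lemma A.1, each layer of $\overline S_\rho$ is $C$-Lipschitz, which gives the first claim. Let $\delta=\pi_{\min}$. Layer $m$ contributes at most $C^2\min\{\varepsilon^2,4(1-\delta)^{m-1}\}$ to the squared distance. We use the first bound up to $m_0=\lceil2\delta^{-1}\log(2/\varepsilon)\rceil$ and the second afterwards. The sum is at most
$$C^2\varepsilon^2(m_0+\delta^{-1})\le2C^2\delta^{-1}\varepsilon^2\log(2e/\varepsilon).\qquad\square$$

The next lemma reduces lower bounds for $g_\star$ to the study of a single map.

**Lemma A.2.** *Suppose that $\overline S_\rho$ is $C$-Lipschitz for $g_\star$, all of the frames $\mathcal W_J^{(1)}$, and all connected graphs with a given $\pi$. Partition the vertices into blocks, let $\Pi_0$ be the $\pi$-weighted average over each block, and let $\Gamma x=|x-\Pi_0x|$. Then*
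$$\sum_{m\ge1}\big(\rho(\Gamma^mx)-\rho(\Gamma^my)\big)^2\le C^2\|x-y\|^2 .$$

*Proof.* Let $P_\eta=(1-\eta)\Pi_0+\eta\Pi$, with $0<\eta<1$. The matrix $\operatorname{diag}(\pi)P_\eta$ is symmetric, has positive entries, and has row sums $\pi$. Hence it defines a connected graph with random walk matrix $P_\eta$. As $\eta\to0$, we have $\Psi_j\to q_j(1/2)(I-\Pi_0)$, and so
$$U[p]x\to q_{j_1}(1/2)\cdots q_{j_m}(1/2)\,\Gamma^mx .$$
Since $\sum_{j\le J}q_j(1/2)^2=1-2^{-2^J}$, homogeneity and Fatou's lemma give the stated inequality with the $m$-th term multiplied by $(1-2^{-2^J})^m$. Now let $J\to\infty$. $\square$

## Appendix B. The Proof of Theorem 3.1

*Finiteness.* On two points with masses $w$ and $1-w$, let
$$\zeta=\Big(\sqrt{\tfrac{1-w}{w}},\,-\sqrt{\tfrac{w}{1-w}}\Big),\qquad z_\theta=\cos\theta+\zeta\sin\theta .$$
For $\theta\in I_w$, the signal $z_\theta$ is nonnegative and $\rho(z_\theta)=\varphi(\theta)$. Also, $\|z_\theta-z_{\theta'}\|\le|\theta-\theta'|$. Taking $w=\delta$, condition 3 of Definition 2.1 shows that $\Lambda_1(\delta)$, and hence $\Lambda_0(\delta)$, is finite.

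*The lower bounds.* We apply Lemma A.2 with a single block. Take $w=2\delta$, and let $\xi$ be an independent fair sign. All masses on the product space are at least $\delta$, and $\Gamma(\xi z_\theta)=z_\theta$. The term $m=1$ gives $\Lambda_1(2\delta)\le\mathcal L^\star_\rho(\delta)$.

Next, let $\theta\in I_{4\delta}$ and $\tau=\sin\theta$. Take two points with masses $(1-\tau)/2$ and $(1+\tau)/2$, both of which are at least $(1-\tau^2)/4\ge\delta$. The signal $x=(1+\tau,1-\tau)$ satisfies
$$\mathbb Ex=\|x\|^2=1-\tau^2,\qquad\Gamma x=\tau x,\qquad\rho(x)=\|x\|\varphi(\theta).$$
The signal $y=(1+\tau,\tau-1)$ has mean zero, so $\Gamma^my=\tau^{m-1}x$. Comparing $y$ with $0$ gives $\varphi(\theta)^2/(1-\tau^2)\le\mathcal L^\star_\rho(\delta)^2$. Thus $\Lambda_0(4\delta)\le\mathcal L^\star_\rho(\delta)$.

*The upper bound.* For an arbitrary sequence $\mathbf c=(a_p,b_p)_{|p|\ge1}\in\ell^2$, define seminorms
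$$R_p=\Big(\sum_{p'\succeq p}(a_{p'}^2+b_{p'}^2)\Big)^{1/2},\qquad\sigma_p=\Big(b_p^2+\sum_jR_{pj}^2\Big)^{1/2},$$
so that $R_p^2=a_p^2+\sigma_p^2$. The set
$$\mathcal C_\delta=\{\mathbf c:a_p\ge\sqrt\delta\,R_p\text{ for all }p\}$$
is convex. On this set, we may write $(a_p,\sigma_p)=R_p(\cos\theta_p,\sin\theta_p)$ with $\theta_p\in I_\delta$, taking $\theta_p=0$ when $R_p=0$. We define $\mathcal F(\mathbf c)=(R_p\varphi(\theta_p))_{|p|\ge1}$.

If $\pi_{\min}\ge\delta$, then Lemma A.1 shows that $\mathcal Ex\in\mathcal C_\delta$ and $\overline S_\rho=\mathcal F\circ\mathcal E$. Since $\mathcal E$ is nonexpansive, the following lemma completes the proof.

**Lemma B.1.** *The map $\mathcal F:\mathcal C_\delta\to\ell^2$ is $(2\Lambda_0(\delta)+\Lambda_1(\delta))$-Lipschitz.*

*Proof.* Consider a segment $\mathbf c+t\dot{\mathbf c}$, $0\le t\le1$, in $\mathcal C_\delta$. Each $R_p$ and $\sigma_p$ is the Hilbert norm of an affine function of $t$. It is therefore either identically zero, or positive and smooth except at no more than one point. Thus all of the $R_p$, $\sigma_p$, and $\theta_p$ are differentiable outside a countable set.

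Put $\omega_p=R_p\dot\theta_p$. Using polar coordinates, and then the definition of $\sigma_p$, we have
$$\dot R_p^2+\omega_p^2=\dot a_p^2+\dot\sigma_p^2\le\dot a_p^2+\dot b_p^2+\sum_j\dot R_{pj}^2 .$$
We sum over $1\le|p|\le m$ and cancel the terms common to both sides. Since $|\dot R_p|\le R_p(\dot{\mathbf c})$, we obtain
$$\sum_{1\le|p|\le m}\omega_p^2\le\sum_{1\le|p|\le m}(\dot a_p^2+\dot b_p^2)+\sum_{|p|=m+1}R_p(\dot{\mathbf c})^2=\|\dot{\mathbf c}\|_2^2.\tag{B.1}$$
Next, $\dot R_p\cos\theta_p=\dot a_p+\omega_p\sin\theta_p$, and therefore
$$\big\|(\dot R_p\cos\theta_p)_p\big\|_2\le2\|\dot{\mathbf c}\|_2.\tag{B.2}$$
The function $R\varphi(\theta)$ is Lipschitz on the planar sector $\theta\in I_\delta$. Hence each coordinate $\mathcal F_p$ is Lipschitz in $t$, and almost everywhere
$$|\dot{\mathcal F}_p|\le\Lambda_0(\delta)|\dot R_p|\cos\theta_p+\Lambda_1(\delta)|\omega_p| .$$
The lemma follows from (B.1), (B.2), and Minkowski's integral inequality. $\square$

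## Appendix C. The Proof of Theorem 4.1

We begin with a differential criterion. By Rademacher's theorem, a readout is differentiable at almost every strictly positive signal on a given space.

**Lemma C.1.** *Suppose that on every probability space with at least five points, and for almost every $x>0$, we have $\partial_h\rho(x)=0$ for all $h\perp\mathbf 1,x$. Then $\rho$ is a mean–variance readout.*

*Proof.* Let $x$ and $x'$ be strictly positive, with the same mean $\bar x$ and the same standard deviation $\sigma>0$. Let $z=\sigma\zeta$, with $\zeta$ as in Appendix B and $w$ so small that $|\min z|$ is less than both $\min x$ and $\min x'$.

Realize $x$ and $z$ independently on a space with at least five points. The vectors $x-\bar x$ and $z$ have equal norms and are orthogonal to each other and to $\mathbf 1$. Let $\Theta_t$ be the rotation through the angle $t$ in their plane. Then
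$$\Theta_tx=\bar x+(x-\bar x)\cos t+z\sin t>0\qquad(0\le t\le\pi/2),$$
and $\Theta_ty$ is also positive for all $y$ near $x$.

The velocity of $\Theta_ty$ is orthogonal to $\mathbf 1$ and to $\Theta_ty$. Each $\Theta_t$ preserves Lebesgue measure. By Fubini's theorem, for almost every $y$ near $x$, the Lipschitz function $t\mapsto\rho(\Theta_ty)$ has derivative zero almost everywhere, and so is constant. Letting $y\to x$ gives $\rho(x)=\rho(\bar x+z)$. The same argument applies to $x'$, so $\rho(x)=\rho(x')$.

For signals which are merely nonnegative, add a constant to both and let it tend to zero. The case $\sigma=0$ is trivial. $\square$

Now suppose that $\rho$ is not a mean–variance readout.

**Step 1: the signals.** Lemma C.1 provides a space $(\Omega,w)$ with at least five points and a signal $x>0$ with distinct values, at which $\rho$ has a derivative that does not vanish on $\{\mathbf 1,x\}^\perp$. This subspace is spanned by vectors supported on three points. Indeed, after fixing two points, each remaining point together with these two supports one such vector. We may therefore choose $h\perp\mathbf 1,x$ which vanishes at two or more points and satisfies $\partial_h\rho(x)\ne0$.

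We claim that $x^2\notin\operatorname{span}\{x,h,xh\}$. Otherwise, $x$ would be constant on the zero set of $h$, whereas its values are distinct. Let $f$ be a positive multiple of the component of $x^2$ orthogonal to this span, scaled so that $|f|<1$.

Our vertex set is $\Omega\times\{\pm1\}$, with
$$\pi(i,\pm1)=\tfrac12w(i)\big(1\pm f(i)\big).$$
Let $s$ be the second coordinate. Functions on $\Omega$ lift to this set with the same distribution, and $\mathbb E[sy]=\mathbb E[fy]$ for every such function $y$. Writing $x^\circ=x-\mathbb Ex$ and $H=\operatorname{span}\{h,sh\}$, we conclude that
$$H\perp\{\mathbf 1,s,x,sx\},\qquad\mathbb E[sx]=0,\qquad\langle sx,x^\circ\rangle=\mathbb E[fx^2]>0.\tag{C.1}$$

**Step 2: the wavelet.** By (C.1), both $x^\circ$ and $sx$ belong to $Z=(\mathbb R\mathbf 1\oplus H)^\perp$. Define an operator on $Z$ by
$$Q_0z=z-\frac{\langle x^\circ,z\rangle}{\|x^\circ\|^2}\,x^\circ+\frac{\langle sx,z\rangle}{\langle sx,x^\circ\rangle}\,sx.\tag{C.2}$$
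It is the sum of two positive semidefinite operators whose kernels meet only at zero. Thus it is positive definite, and $Q_0x^\circ=sx$. Choose $0<\lambda<1$ with $\lambda Q_0\le I$. Let $Q$ equal $0$ on the constants, $I$ on $H$, and $\lambda Q_0$ on $Z$. Then $0\le Q\le I$, $\ker Q=\mathbb R\mathbf 1$, and
$$Qx=\lambda sx,\qquad Qh=h,\qquad Q(sh)=sh.\tag{C.3}$$

**Step 3: the graph.** Let $K=I-Q^2$ for the frame $\mathcal W_J^{(1)}$, and let $K=I-Q$ for $\mathcal W_J^{(2)}$. Then $K\mathbf 1=\mathbf 1$, and the spectrum of $K$ on $\mathbf 1^\perp$ lies in $[0,k]$ for some $0<k<1$. For sufficiently small $\eta\in(0,1)$, every entry of
$$P=\Pi+\eta(K-\Pi)$$
is positive. Since $P$ is self-adjoint and fixes $\mathbf 1$, the matrix $A=\operatorname{diag}(\pi)P$ is the adjacency matrix of a connected graph with degree vector $\pi$.

Let $g$ interpolate linearly between $g(0)=1$, $g(1-\eta k)=k$, and $g(1)=g(2)=0$. It is admissible, and $g(1-\eta t)=t$ for $0\le t\le k$. Hence $g(I-P)=K$, and $\Psi_0=Q$ for every $J$.

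**Step 4: the orbit.** Let $c_0=|\partial_h\rho(x)|/2$. Choose $t_0>0$ such that
$$t_0|h|\le x/2\qquad\text{and}\qquad|\rho(x+th)-\rho(x)|\ge c_0t\quad(0\le t\le t_0).$$
Set $x_m=\lambda^mx+\varepsilon s^mh$. By (C.3), $Qx_{m-1}=sx_m$, and $x_m>0$ whenever $\varepsilon\lambda^{-m}\le t_0$. For these $m$, the path $0^m=(0,\dots,0)$ satisfies
$$U[0^m](x+\varepsilon h)=x_m,\qquad U[0^m]x=\lambda^mx .$$
If $m$ is also even, then homogeneity gives
$$|\rho(x_m)-\rho(\lambda^mx)|=\lambda^m\big|\rho(x+\varepsilon\lambda^{-m}h)-\rho(x)\big|\ge c_0\varepsilon.\tag{C.4}$$
There are $\lfloor\log(t_0/\varepsilon)/(2\log(1/\lambda))\rfloor$ such positive even integers. Summing the squares of (C.4) proves the theorem. $\square$

## Appendix D. The Proof of Theorem 4.3

Suppose that $\rho$ is smooth and that, for every $n$, the Lipschitz constants in the statement are bounded. We will show that every $\phi_\nu$ is affine. Lemma C.1 will then imply that $\rho$ is a mean–variance readout.

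Fix a distribution $\nu$ with at least two atoms $u_k>0$ and rational masses $w_k$. Fix rational numbers $a,b,c$ with $b>c>0$ and $a>b+c$. Let $\tau>0$ be small and rational, and put $\lambda=\tau^3$. We will construct a periodic orbit, up to scaling, for the map $\Gamma$ of Lemma A.2.

*The two-point blocks.* For each $k$, take a block of total mass $(1-\tau)w_k$, divided in the proportions $(1-\tau)/2$ and $(1+\tau)/2$. On this block, let $x=u_k(1+\tau,1-\tau)$ and $h=0$. As in Appendix B, we have $\Gamma x=\tau x$ there.

*The four-point block.* The last block has mass $\tau$ and consists of the points $(\xi_1,\xi_2)\in\{\pm1\}^2$. Their relative masses are $\frac14(1+\beta_1\xi_1+\beta_2\xi_2+\beta_3\xi_1\xi_2)$, where
$$\lambda a+b\beta_1+c\beta_2=0,\qquad\lambda a\beta_1+\lambda b+c\beta_3=0,\qquad a\beta_2+b\beta_3+c=0.\tag{D.1}$$
At $\lambda=0$, this linear system has the unique solution $(c^2/(ab),-c/a,0)$, whose $\ell^1$ norm is $\frac cb\cdot\frac{b+c}a<1$. For small $\tau$, it therefore defines positive rational masses. On this block, set
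$$y_0=a+b\xi_1+c\xi_2,\quad y_1=\lambda a+b\xi_1+c\xi_2,\quad y_2=\lambda a+\lambda b\xi_1+c\xi_2,\quad y_3=\lambda y_0,$$
and let $x=y_0$ and $h=\xi_1\xi_2/\pi$.

Put $\xi_0=\xi_3=1$. For $i=1,2,3$ and small $\tau$, the following hold on this block.

- The function $\xi_{i-1}(y_{i-1}-y_i)$ is constant.
- The functions $\xi_{i-1}y_i$ and $\xi_{i-1}h$ have mean zero, by (D.1) and the definition of $h$.
- The function $\xi_iy_i$ is strictly positive.

Consequently, $\Gamma$ sends $\xi_{i-1}(y_{i-1}+\varepsilon h)$ to $\xi_i(y_i+\varepsilon h)$ for small $\varepsilon$.

*The conclusion.* Combining the blocks and using homogeneity, for each $N$ and all sufficiently small $\varepsilon$ we have
$$\Gamma^{3m}(x+\varepsilon h)=\lambda^mx+\varepsilon h\qquad(1\le m\le N).$$
All masses are rational, so we may subdivide the points, within their blocks, to make $\pi$ uniform. By assumption, Lemma A.2 then applies with a finite constant $C$ independent of $N$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $N(\partial_h\rho(x))^2\le C^2\|h\|^2$. Since $N$ is arbitrary,
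$$0=\partial_h\rho(x)=\sum_{\xi_1,\xi_2=\pm1}\xi_1\xi_2\,\phi_{\nu_\tau}(a+b\xi_1+c\xi_2),$$
where $\nu_\tau$ is the distribution of $x$.

As $\tau\to0$, we have $\nu_\tau\to\nu$, with supports in a fixed compact subset of $(0,\infty)$. Hence the same identity holds for $\phi_\nu$. By continuity, it also holds without the rationality assumptions on $\nu,a,b,c$. Letting $c\uparrow b$ yields
$$\phi_\nu(a+2b)-2\phi_\nu(a)+\phi_\nu(a-2b)=0\qquad(a>2b>0).$$
A continuous function on $(0,\infty)$ with this property is affine. $\square$

## Appendix E. The Proof of Theorems 4.4 and 4.5

On the complete graph with $n\ge3$ vertices, $K$ acts on $\mathbf 1^\perp$ as multiplication by $t=\frac{n-2}{2(n-1)}$. Thus $\Psi_j=q_j(t)(I-\Pi)$. Let $\Gamma x=|x-\mathbb Ex|$ and $\gamma=1-t^{2^J}\ge1/2$. For any positively homogeneous function $\rho$ of the signal, the squared distance between the first $L$ layers of coefficients of $x$ and $y$ is
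$$\sum_{m=1}^L\gamma^m\big(\rho(\Gamma^mx)-\rho(\Gamma^my)\big)^2.\tag{E.1}$$
Moreover, $\sum_{m=1}^L\gamma^m$ is within absolute constant factors of $\min\{L,t^{-2^J}\}$.

*The proof of Theorem 4.4.* Here $t=11/23$. The upper bound follows from (E.1), since $\Gamma$ is nonexpansive. For the lower bound, divide the vertices into classes of sizes $3,7,7,7$, and define signals which are constant on the classes by
$$x=(7,5,3,1),\qquad h=(7,-3,-3,3).$$
Then $\mathbb Ex=7/2$ and $\mathbb Eh=0$. For small $\varepsilon$,
$$\Gamma(x+\varepsilon h)=\big(\tfrac72+7\varepsilon,\ \tfrac32-3\varepsilon,\ \tfrac12+3\varepsilon,\ \tfrac52-3\varepsilon\big).$$
This is $\frac12x+\varepsilon h$ with the three classes of size seven permuted. Since $\Gamma$ commutes with permutations, $\Gamma^m(x+\varepsilon h)$ is a rearrangement of $2^{-m}x+\varepsilon h$ for each fixed $m$ and all small $\varepsilon$. By (E.1) and Fatou's lemma, the squared Lipschitz constant is at least
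$$\frac{(\partial_h\rho(x))^2}{\|h\|^2}\sum_{m=1}^L\gamma^m.$$

It remains to check that $\partial_h\rho(x)\ne0$. For a quantile, the minimum, or the maximum, this derivative is one of the values of $h$. For $\|x\|_{L^r}$ with $r<\infty$, it is a positive multiple of
$$7^{r-1}-5^{r-1}-3^{r-1}+1 .$$
This is negative for $1<r<2$ by strict concavity, and positive for $r>2$ by strict convexity. Finally, $\|y-\mathbb Ey\|_{L^r}=\|\Gamma y\|_{L^r}$, so the centered norm has the same derivative at $x$ in the direction $h$. $\square$

*The proof of Theorem 4.5.* For part 1, $\mu$ is nonconstant in our coordinates. Choose two vertices at which it differs, and let $h$ be the difference of their indicator functions. Let $x$ equal $n-1$ at a third vertex and $1$ elsewhere. For each fixed $m$ and all small $\varepsilon$,
$$\Gamma^m(x+\varepsilon h)=(1-2/n)^mx+(-1)^m\varepsilon h .$$
Since $\langle\mu,h\rangle\ne0$ and $\|\Phi^{-1}\|^2=t^{-2^J}$, the claim follows from (E.1).

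For part 2, start with the complete graph on five vertices, and replace one edge by a path of length three. We list the values of a signal on three classes: the two endpoints of this path, its two interior vertices, and the other three vertices. Their degrees are $4,2,4$, and
$$P(z_1,z_2,z_3)=\Big(\frac{z_2+3z_3}4,\ \frac{z_1+z_2}2,\ \frac{z_1+z_3}2\Big).$$
Thus $y=(2,-1,-1)$ and $h=(0,3,-1)$ are eigenvectors of $K$, with eigenvalues $1/4$ and $3/4$. The signal $x=|y|$ equals $\frac43\mathbf 1+\frac13y$. Hence, for small $\varepsilon$,
$$U[j](x+\varepsilon h)=\tfrac13q_j(1/4)\,x-\varepsilon\,q_j(3/4)\,h .$$
By induction, the derivative of $U[p]$ at $x$ in the direction $h$ is $(-1)^{|p|}\prod_kq_{j_k}(3/4)\,h$.

In our coordinates, the original $\ell^1$ norm of a nonnegative signal $z$ is $\sum_iu_0(i)z(i)$, where $u_0$ is proportional to $d^{1/2-\alpha}$. The value of this functional on $h$ is proportional to $6\cdot2^{1/2-\alpha}-3\cdot4^{1/2-\alpha}$, which is nonzero for $\alpha\ne-1/2$. Summing over paths, the squared Lipschitz constant is at least a positive multiple, depending only on $\alpha$, of
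$$\sum_{m\ge1}\big(1-(3/4)^{2^J}\big)^m=(4/3)^{2^J}-1\ge\tfrac14(4/3)^{2^J}.\qquad\square$$

## Appendix F. The Proof of Theorems 5.1 and 5.2

*The proof of Theorem 5.1.* Replacing $x$ by $Mx$ and $\widetilde x$ by $\widetilde M\widetilde x$, we may assume $M=\widetilde M=I$. In these coordinates, $a_p=v_0^Tx_p$, and tightness gives $B=\Phi-v_0v_0^T$. By (A.1), the map
$$\mathcal Vz=(v_0^Tz,\,Bz,\,\Psi_0z,\dots,\Psi_Jz)$$
is an isometry, and so is $\widetilde{\mathcal V}$. Since $\|v_0v_0^T-\widetilde v_0\widetilde v_0^T\|_2\le2\|v_0-\widetilde v_0\|_2$, we have $\|\mathcal V-\widetilde{\mathcal V}\|_2\le\varepsilon$.

Let $X_m$ list the pairs $(a_p,b_p)$ with $|p|<m$ and the signals $x_p$ with $|p|=m$. We obtain $X_{m+1}$ by applying $\mathcal V$ to each of these signals, and then taking norms and moduli, which are nonexpansive. Therefore,
$$\|X_{m+1}-\widetilde X_{m+1}\|_2\le\|X_m-\widetilde X_m\|_2+\varepsilon E_m^{1/2}.$$
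Lemma A.1 gives $\sum_{m\ge0}E_m^{1/2}\le(1+2/\delta)\|x\|_2\le3\delta^{-1}\|x\|_2$. It follows that
$$\|\mathcal Ex-\widetilde{\mathcal E}\widetilde x\|_2\le\|x-\widetilde x\|_2+3\varepsilon\delta^{-1}\|x\|_2 .$$
Both sequences belong to $\mathcal C_\delta$, and $\mathcal F$ does not depend on the graph. Lemma B.1 completes the proof. $\square$

*The proof of Theorem 5.2.* We keep the notation of Appendix C. Let $h_\pm$ and $e_\pm$ be the restrictions of $h$ and $x-\mathbb E[x\mid s]$ to $\{s=\pm1\}$, extended by zero. Since $x$ has distinct values on $\Omega$, both $e_+$ and $e_-$ are nonzero. Define
$$Yz=\sum_\pm\frac{\langle e_\pm,z\rangle h_\pm-\langle h_\pm,z\rangle e_\pm}{\|e_\pm\|^2}.$$
This operator is skew-adjoint and commutes with multiplication by $s$. Since $h_\pm\in H$, (C.1) gives $Y\mathbf 1=0$ and $Yx=h$.

Let $\Theta=\exp(-\varepsilon Y)$ and $\widetilde P=\Theta P\Theta^{-1}$. For small $\varepsilon$, the matrix $\widetilde A=\operatorname{diag}(\pi)\widetilde P$ is symmetric, has positive entries, and has row sums $\pi$. It defines $\widetilde G_\varepsilon$. The diffusion matrix and all of the filters are conjugated by the orthogonal map $\Theta=I+O(\varepsilon)$, which proves the first estimate.

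Suppose that $\varepsilon\lambda^{-m}\le t_0$. Then $x/2\le\lambda^{-m}x_m\le3x/2$, so $\Theta x_m>0$ for small $\varepsilon$, uniformly in these $m$. Moreover,
$$\widetilde\Psi_0\Theta x_{m-1}=\Theta Qx_{m-1}=s\,\Theta x_m .$$
Hence $\widetilde U[0^m]\Theta x_0=\Theta x_m$. Since $Yx=h$, we also have $\Theta x_0=\Theta(x+\varepsilon h)=x+O(\varepsilon^2)$. The map $\widetilde U[0^m]$ is nonexpansive, and so
$$\|\widetilde U[0^m]x-x_m\|\le C(\varepsilon^2+\varepsilon\lambda^m),$$
with $C$ independent of $m$ and $\varepsilon$.

Combining this with (C.4) and the Lipschitz continuity of $\rho$, we find a fixed $m_1$ such that
$$\big|\rho(\widetilde U[0^m]x)-\rho(U[0^m]x)\big|\ge c_0\varepsilon/2$$
for all small $\varepsilon$ and all even $m\ge m_1$ with $\varepsilon\lambda^{-m}\le t_0$. The number of these $m$ is at least a constant multiple of $\log(1/\varepsilon)$. Summing squares completes the proof. $\square$
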